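\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\calA}{\mathcal A}
\newcommand{\calP}{\mathcal P}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\brk}{brk}
\DeclareMathOperator{\NAE}{NAE}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{Local Witnesses for Mixtures of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The order of a distribution is the least number of product distributions of which it is a mixture. We prove that every distribution of order $r\ge2$ has a marginal on at most $\lfloor (r+1)^2/4\rfloor$ variables that still has order $r$, and that this bound is attained for every $r$. Consequently, whether an arbitrary distribution is a mixture of $k$ product distributions is decided by its conditional marginals on $O(k^2)$ variables. On bits, the model is therefore described by polynomial inequalities whose degree does not depend on the number of variables. Degree bounds of this kind were known for the Zariski closure of the model (Draisma and Kuttler, 2014), and for the model itself when $k=2$ (Allman, Rhodes, Sturmfels, and Zwiernik, 2015). We also show that the corresponding number of factors is exactly $2r-2$ for tensor rank, and is superlinear for border rank. The proofs rest on the synthetic bits of Gordon, Mazaheri, Rabani, and Schulman (COLT 2021).
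\end{abstract}

\section{Introduction}

This paper determines how many variables one must inspect in order to see that a distribution needs many mixture components. Call the least number of product distributions that mix to a given distribution its \emph{order}. We prove that a distribution of order $r\ge 2$, on any number of variables with any finite ranges, has a marginal on at most
\[ \lfloor (r+1)^2/4\rfloor \]
variables whose order is still $r$. For every $r$ there is a distribution on bits for which no smaller marginal will do. A local membership criterion follows: for $k\ge11$, a distribution is a mixture of $k$ product distributions if and only if all its conditional marginals on at most $\lfloor(k+2)^2/4\rfloor$ variables are, and this number is optimal.\footnote{For $k\le10$ we prove the criterion with $4k-2$ variables, which may not be optimal.}

Mixtures of $k$ product distributions form the \emph{latent class model}: variables $X_1,\dots,X_n$ are independent given a hidden variable with $k$ states. The model goes back to Lazarsfeld (see~\cite{LH68}). Much is known about recovering its parameters from a distribution promised to lie in it~\cite{CM19,GMRS21,GJMRS24}. Our subject is the promise itself, namely which distributions lie in the model. Ranks of matrices of joint probabilities give the usual lower bounds on the number of components~\cite{KS14}, but in general they do not determine it.

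One half of the membership question has a general answer. The Zariski closure of the model consists of tensors of border rank at most $k$. Draisma and Kuttler~\cite{DK14} proved that there is a number $p_0(k)$ such that a tensor has border rank at most $k$ whenever all its contractions to $p_0(k)$ factors do. Hence the closure is cut out by equations of bounded degree. Their argument, and its extension to tree models~\cite{DE15}, uses Noetherianity and so applies only to equations.

The model is also constrained by inequalities, and here much less is known. Allman, Rhodes, Sturmfels, and Zwiernik~\cite{ARSZ15} described the case $k=2$ completely. There are descriptions for three bits and three components~\cite{SM18}, and for nonsingular parameters when every variable has $k$ states~\cite{ART14}. As far as we know, it has been open for every $k\ge3$ whether the model itself satisfies a local criterion, with any bound. The matrix case gives reason for doubt: Moitra~\cite{Moi16} showed that nonnegative rank greater than three need not be visible in any submatrix of bounded size.

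We settle this question and find the exact size of a witness. The size is quadratic, although marginals on $O(k)$ variables suffice to tell two $k$-mixtures apart~\cite{CM19}. We then show that the answer depends on the notion of rank. If the components may have arbitrary signs, a witness for rank $r$ needs exactly $2r-2$ factors in the worst case.\footnote{Reconstruction algorithms for tensors of rank $r$ also begin by restricting to $\mathrm{poly}(r)$ factors; see~\cite{BSV21}.} If limits are allowed as well, no linear bound holds. We prove $p_0(k)=\Omega(k\log k/\log\log k)$, whereas the only earlier lower bound we know is the elementary $2k$. We do not determine the growth of $p_0$.

Our tool comes from the identification algorithm of Gordon, Mazaheri, Rabani, and Schulman~\cite{GMRS21}. List the conditional means of a variable as a row vector, indexed by the components. If multiplying by this row does not enlarge the span of the products of the other rows, then the variable can be \emph{synthesized} from the others. By bootstrapping, so can all its powers, and by Lagrange interpolation, so can the indicator of each of its level sets. In~\cite{GMRS21} this mechanism produces high moments of one mixture. We apply it to the difference of two decompositions: a shortest signed decomposition of the distribution, and a nonnegative decomposition of one of its marginals. A synthesized indicator cuts this difference into pieces that cancel separately, so few variables can vary on any one piece. If the omitted variable is constant on every piece, it can be restored without adding components. The theorem follows by counting the variables for which this fails.

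The dimension bound behind this argument (Theorem~\ref{thm:core}) can also be deduced from the splitting theorem of Lovitz and Petrov~\cite{LP23}. Counting the variables that are ``not all equal'' on a set of components is a device of Gordon and Schulman~\cite{GS22}.

\section{Preliminaries and main theorem}

\paragraph{Notation} A \emph{term} is a nonzero tensor $v_1\otimes\dots\otimes v_n$ in a product of finite-dimensional spaces. Families of terms may contain repetitions, and $\Sigma A$ denotes the sum of the family $A$. The rank $\rk T$ is the least size of a family with sum $T$. Such a family is a \emph{shortest decomposition}, and each of its subfamilies $B$ satisfies $\rk\Sigma B=|B|$. Over $\C$, the border rank $\brk T$ is the least $r$ such that $T$ is a limit of tensors of rank at most $r$. A \emph{contraction} of $T$ to a set $I$ of factors applies a linear form to each factor outside $I$. It increases neither rank nor border rank.

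We identify the distribution of $X_1,\dots,X_n$ with its table of probabilities $P$. Its order is then the least size of a decomposition of $P$ into terms with nonnegative factors. We write $\partial_j$ for the contraction that sums out variable $j$.

\paragraph{Marginals and minors} Marginals alone cannot decide membership. The uniform distribution on the $n$-bit strings of even weight has order $2^{n-1}$, and all its proper marginals are products. We therefore allow conditioning. A \emph{minor} of $P$ is obtained by conditioning on an event $\{X_i\in\Gamma_i\text{ for all }i\}$ of positive probability and then taking a marginal. A minor of a minor is a minor, and passing to a minor does not increase the order.

\paragraph{Main theorem} Put $h(k)=\max\{\lfloor(k+2)^2/4\rfloor,\,4k-2\}$. The first entry attains the maximum when $k\ge11$.

\begin{theorem}\label{thm:main}\mbox{}

($i$) Every distribution of order $r\ge2$ has a marginal of order $r$ on at most $\lfloor(r+1)^2/4\rfloor$ variables.

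($ii$) For every $r\ge2$ there is a distribution of order $r$ on $\lfloor(r+1)^2/4\rfloor$ bits, all of whose minors on fewer variables have order less than $r$.

($iii$) A distribution has order at most $k$ if and only if all its minors on at most $h(k)$ variables do.

($iv$) For $k\ge2$ and every $n$, the distributions of order at most $k$ on $n$ bits are described by a finite Boolean combination of polynomial inequalities of degree $2^{O(k^3\log k)}$.
\end{theorem}

By ($ii$) with $r=k+1$, the bound in ($iii$) is optimal for $k\ge11$. Our results for the other two notions of rank are as follows.

\begin{theorem}\label{thm:ranks}\mbox{}

($i$) Over an infinite field, every tensor of rank $r\ge2$ has a contraction of rank $r$ to at most $2r-2$ factors. This is optimal for every $r$.

($ii$) For all large $r$ there is a complex tensor of border rank $r$ such that every contraction of border rank $r$ retains at least $(\frac14-o(1))\,r\ln r/\ln\ln r$ factors.
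\end{theorem}

\section{Finding a witness}\label{sec:upper}

\paragraph{Further definitions} For a family $A$ of terms, let $\NAE(A)$ be the set of indices $i$ for which the $i$th factors of the terms of $A$ are not all proportional. If two families share a term, then
\begin{equation}\label{eq:union}
\NAE(A\cup A')=\NAE(A)\cup\NAE(A').
\end{equation}
A \emph{minimal relation} is a nonempty family of terms that sums to zero and has no nonempty proper subfamily that does. In Section~\ref{sec:core} we prove that a minimal relation $Z$ and a nonempty proper subfamily $B$ satisfy
\begin{equation}\label{eq:core}
|\NAE(Z)\setminus\NAE(B)|\le |Z|-|B|-\rk\Sigma B .
\end{equation}

\begin{definition}
Let $\sigma\ge0$. A nonempty family $A$ is \emph{$\sigma$-sparse} if every nonempty $B\subseteq A$ satisfies
\[ |\NAE(A)\setminus\NAE(B)|\le 2|A\setminus B|+\sigma. \]
We say that $A$ \emph{covers} the variables in $\NAE(A)$.
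\end{definition}

\paragraph{Strategy} Suppose that summing out any one variable lowers the order of $P$. We fix a shortest \emph{real} decomposition of $P$ as a common reference for all the marginals. We show that each variable is covered by a sparse subfamily of this decomposition, and that sparse subfamilies cannot cover many variables in total.

\subsection{Sparse families}

\begin{lemma}\label{lem:cover}
Let $D$ be a family of $\rho$ terms, and let $A_1,\dots,A_m\subseteq D$, where $A_b$ is $\sigma_b$-sparse. There is a set $J\subseteq[m]$ with $|J|\le\rho-1$ such that
\[ \Bigl|\bigcup_{b=1}^m\NAE(A_b)\Bigr|\le 2(\rho-1)+\sum_{b\in J}\sigma_b. \]
\end{lemma}
\begin{proof}
Regard the $A_b$ as the edges of a hypergraph on $D$. Build each connected component from a single term, at each step adding an edge $A_b$ that meets the current set $W$ and is not contained in it. A single term covers nothing. By~\eqref{eq:union}, a step enlarges $\NAE(W)$ by at most
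\[ |\NAE(A_b)\setminus\NAE(A_b\cap W)|\le 2|A_b\setminus W|+\sigma_b . \]
Over all components the steps add at most $\rho-1$ terms, and each step adds at least one. Let $J$ index the edges used. Every edge lies within a component, so every covered variable has been counted.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $D$ be a shortest real decomposition of a distribution, and let $E$ be a nonnegative decomposition of it. There are partitions of $D$ and $E$ into nonempty blocks $A_b$ and $E_b$ such that:
\begin{enumerate}
\item $\Sigma A_b=\Sigma E_b$ and $|E_b|\ge|A_b|$.
\item $A_b$ is $(|E_b|-|A_b|)$-sparse.
\item If the $i$th factor of some term of $A_b$ is not a multiple of a nonnegative vector, then $A_b$ covers $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Partition the zero-sum family $D\cup(-E)$ into minimal relations $A_b\cup(-E_b)$. No nonempty subfamily of $D$ or of $E$ sums to zero, so both blocks are nonempty. Also $|E_b|\ge\rk\Sigma A_b=|A_b|$. For nonempty $B\subseteq A_b$, inequality~\eqref{eq:core} gives
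\[ |\NAE(A_b)\setminus\NAE(B)|\le|A_b|+|E_b|-2|B|=2|A_b\setminus B|+|E_b|-|A_b|. \]
Finally, suppose the $i$th factors of $A_b$ are all proportional to $v$. Sum out all the other variables in $\Sigma A_b=\Sigma E_b$. The left side becomes a multiple of $v$, and the right side becomes a nonzero nonnegative vector.
\end{proof}

The next lemma holds over any infinite field.

\begin{lemma}\label{lem:lossy}
Let $D$ be a shortest decomposition of a tensor $T$ with at least two factors. Let $\partial$ contract factor $j$ by a linear form that vanishes on none of the $j$th factors of $D$. If $\rk\partial T<\rk T$, then $j$ is covered by a $0$-sparse subfamily of $D$.
\end{lemma}
\begin{proof}
Take an inclusion-minimal $A\subseteq D$ with $\rk\partial\Sigma A<|A|$. If the $j$th factors of $A$ were all proportional, $\partial$ would preserve the rank of $\Sigma A$. So $A$ covers $j$.

Let $E$ be a shortest decomposition of $\partial\Sigma A$, so that $|E|\le|A|-1$. We claim that $\partial A\cup(-E)$ is a minimal relation. Suppose it splits into two nonempty zero-sum parts. Neither lies within $-E$, because $E$ is shortest. So they divide $A$ into two proper subfamilies. Both keep their rank under $\partial$, which forces $|E|\ge|A|$, a contradiction.

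For nonempty $B\subsetneq A$ we have $\rk\partial\Sigma B=|B|$. By~\eqref{eq:core}, the set $\NAE(A)\setminus\NAE(B)$ contains at most $|A|+|E|-2|B|\le2|A\setminus B|-1$ variables other than $j$.
\end{proof}

\subsection{Covering the variables}

\begin{lemma}\label{lem:critical}
Let $P$ be a distribution of order $r>k\ge1$ on $n$ variables. If every $\partial_jP$ has order at most $k$, then
\[ n\le\max\{\lfloor(k+2)^2/4\rfloor,\;2r-2\}. \]
\end{lemma}
\begin{proof}
Fix a shortest real decomposition $D$ of $P$, and let $\rho=|D|\le r$. Call variable $j$ \emph{signed} if some $j$th factor in $D$ is not a multiple of a nonnegative vector. If $j$ is not signed, then $\partial_j$ kills no term of $D$. In that case call $j$ \emph{lossy} if $\rk\partial_jP<\rho$, and \emph{faithful} if $\rk\partial_jP=\rho$. By Lemma~\ref{lem:lossy}, every lossy variable is covered by a $0$-sparse subfamily of $D$.

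Suppose first that no variable is faithful. Apply Lemma~\ref{lem:blocks} to $D$ and a nonnegative decomposition of $P$ with $r$ terms. The blocks cover all signed variables, and their sparsity parameters sum to $r-\rho$. Lemma~\ref{lem:cover}, applied to these blocks and the $0$-sparse families, gives
\[ n\le2(\rho-1)+(r-\rho)\le2r-2. \]

Now suppose that faithful variables exist, and let $j$ be any one of them. Then $\partial_jD$ is a shortest decomposition of $\partial_jP$, so $\rho\le k$. Apply Lemma~\ref{lem:blocks} to $\partial_jD$ and a nonnegative decomposition $E$ of $\partial_jP$ with at most $k$ terms. Let $A_b$ be the corresponding blocks of $D$. The differences $|E_b|-|A_b|$ are nonnegative and sum to at most $k-\rho$. Allowing for the variable $j$, each $A_b$ is therefore $(k-\rho+1)$-sparse. These blocks cover all signed variables.

They also cover $j$. Otherwise the $j$th factors of each $A_b$ would be multiples of one probability vector $v_b$, and, writing factor $j$ last,
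\[ P=\sum_b(\partial_j\Sigma A_b)\otimes v_b=\sum_b(\Sigma E_b)\otimes v_b \]
would have order at most $k$.

Thus every variable, of each of the three kinds, is covered by a $(k-\rho+1)$-sparse subfamily of $D$. By Lemma~\ref{lem:cover},
\[ n\le(\rho-1)(k-\rho+3)\le\lfloor(k+2)^2/4\rfloor. \qedhere\]
\end{proof}

\subsection{Completing the upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}($i$)]
Take a marginal of order $r$ on as few variables as possible, and apply Lemma~\ref{lem:critical} with $k=r-1$. The first entry attains the maximum, since $(r+1)^2-4(2r-2)=(r-3)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}($iii$)]
Suppose the order exceeds $k$. Among the minors of order greater than $k$, take one with the fewest variables and, subject to that, the smallest support. Some variable is not constant in this minor. Splitting its values into two events of positive probability writes the minor as a mixture of two minors with smaller support. Each has order at most $k$, so Lemma~\ref{lem:critical} applies with $r\le2k$ and gives at most $h(k)$ variables. The converse is immediate.
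\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}($iv$)]
For $m\le h(k)$, the tables on $m$ bits that are sums of at most $k$ nonnegative terms are defined by an existential formula of degree $m$ with $2km=O(k^3)$ quantified variables. Eliminating one block of $\ell$ real variables from a formula of degree $m\ge2$ yields polynomials of degree $m^{O(\ell)}$, regardless of the number of free variables~\cite{BPR96}. Before normalization, each minor is a linear function of $P$. By ($iii$), it suffices to impose the resulting formulas on the finitely many unnormalized minors with at most $h(k)$ variables.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ranks}($i$)]
Fix a shortest decomposition, and for each factor choose a linear form as in Lemma~\ref{lem:lossy}. If all $n$ of these contractions lower the rank, then Lemma~\ref{lem:cover} gives $n\le2r-2$. Otherwise contract a factor without lowering the rank, and repeat.
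\end{proof}

\section{Lower bounds}

\subsection{Mixtures and tensor rank}

Let $z=(1,0)$ and $y=(1,1)$, with coordinates indexed by the values $0,1$ of a bit. Divide $st$ bits into $s$ groups of size $t\ge2$. Let $Y_c$ be the term with factor $y$ on group $c$ and factor $z$ elsewhere.

\begin{proof}[Proof of Theorem~\ref{thm:main}($ii$)]
Take $s=\lfloor(r+1)/2\rfloor$ and $t=\lceil(r+1)/2\rceil$, so that $s+t-1=r$ and $st=\lfloor(r+1)^2/4\rfloor$. Up to normalization, let
\[ P=Y_1+\dots+Y_s-z^{\otimes st}. \]
This gives weight $s-1$ to the zero string, weight $1$ to each nonzero string whose ones lie in a single group, and weight $0$ to all others.

The table $y^{\otimes m}-z^{\otimes m}$ is a sum of $m$ nonnegative terms, one for each position of the first one. Combining $-z^{\otimes st}$ with $Y_1$ shows that $P$ has order at most $s+t-1$. Now remove a bit, say from group $1$. Conditioning it on $0$, conditioning it on $1$, and summing it out turn $y^{\otimes t}-z^{\otimes t}$ into, respectively,
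\[ y^{\otimes(t-1)}-z^{\otimes(t-1)},\qquad y^{\otimes(t-1)},\qquad (2y-z)\otimes y^{\otimes(t-2)}+z\otimes\bigl(y^{\otimes(t-2)}-z^{\otimes(t-2)}\bigr). \]
Each is a sum of at most $t-1$ nonnegative terms. So every minor that omits a variable has order at most $r-1$.

It remains to bound the order of $P$ from below. In a nonnegative decomposition, the support of each term is a subcube within the support of $P$. A term that is not concentrated on the zero string therefore has ones in exactly one group. The terms belonging to group $c$ sum to $Y_c-\beta_cz^{\otimes st}$ for some $\beta_c\le1$. The weight of the zero string gives $\sum_c(1-\beta_c)\le s-1$, so some $\beta=\beta_c$ is positive.

Normalize $y^{\otimes t}-\beta z^{\otimes t}$ to a distribution. Any two of its bits have covariance
\[ \frac{2^{t-2}}{2^t-\beta}-\Bigl(\frac{2^{t-1}}{2^t-\beta}\Bigr)^2=-\frac{2^{t-2}\beta}{(2^t-\beta)^2}<0 . \]
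Suppose it is a mixture of $q$ products, with weights $\pi_l$ and conditional means $m_{il}$. The $t$ vectors $\bigl(\sqrt{\pi_l}\,(m_{il}-\mathbb EX_i)\bigr)_{l\le q}$ lie in a hyperplane of $\R^q$, and their pairwise inner products are these covariances. By Lemma~\ref{lem:obtuse}, $q\ge t$. Each of the other groups needs at least one term, so the order is at least $s+t-1$.
\end{proof}

\begin{proof}[Proof of optimality in Theorem~\ref{thm:ranks}($i$)]
Take $t=2$, $s=r-1$ and $T=Y_1+\dots+Y_s+z^{\otimes2s}$. Flatten $T$ to a matrix by separating the two factors of each group. This matrix has rank $r$, so $\rk T=r$. After any factor in group $c$ is contracted, $Y_c$ and $z^{\otimes2s}$ differ in only one factor and can be merged. The rank is then at most $r-1$.
\end{proof}

\subsection{Synthetic factors in the limit}

For border rank we work over $\C$ and regard tensors as multilinear forms. Write $g(x_S,a)$ for the form $g$ with each argument $i\notin S$ set to $a_i$. We first extend synthetic bits to limits of decompositions. Extracting commuting operators from a limit of decompositions is an idea that goes back to Strassen~\cite{Str83}.

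\begin{lemma}\label{lem:ops}
Let $\brk f=R\ge1$. There are approximations $f_\nu=\sum_{l=1}^Rc^\nu_l\to f$, with $c_l^\nu(x)=\prod_ic^\nu_{il}(x_i)$, whose spans $L_\nu=\Span_l c_l^\nu$ converge to an $R$-dimensional space $L\ni f$. There are also a set $S$ of at most $R-1$ factors and a point $a$ such that:
\begin{enumerate}
\item The restriction $g\mapsto g(x_S,a)$ is injective on $L$.
\item For $i\notin S$, the operator $\Theta_i^\nu(x)$ on $L_\nu$ that multiplies $c_l^\nu$ by $c^\nu_{il}(x)/c^\nu_{il}(a_i)$ converges to an operator $\Theta_i(x)$ on $L$.
\item These operators commute, and for every $g\in L$ and every set $J$ disjoint from $S$,
\begin{equation}\label{eq:ops}
\Bigl(\prod_{i\in J}\Theta_i(x_i)\,g\Bigr)(x_S,a)=g(x_{S\cup J},a).
\end{equation}
\end{enumerate}
The point $a$ may be chosen outside any given proper subvariety, and $S$ may be enlarged.
\end{lemma}
\begin{proof}
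Approximations close enough to $f$ have rank exactly $R$, so their terms are linearly independent. Pass to a subsequence along which $L_\nu$ converges in the Grassmannian, and identify $L_\nu$ with the limit $L$ by orthogonal projection. Lemma~\ref{lem:generic} gives $S$ and the first assertion for generic $a$. We also choose $a$ off the countably many hyperplanes $c^\nu_{il}(a_i)=0$.

Identity~\eqref{eq:ops} holds on $L_\nu$ for the operators $\Theta^\nu_i$, as one checks on each term. By the first assertion, the restriction maps on $L_\nu$ have left inverses that converge. The case $J=\{i\}$ of~\eqref{eq:ops} then shows that $\Theta_i^\nu(x)$ converges. Commutativity and~\eqref{eq:ops} pass to the limit.
\end{proof}

From now on $y$ and $z$ are independent linear forms on $\C^2$. Adding a term that is marked by many new factors always raises the border rank.

\begin{lemma}\label{lem:add}
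Let $f\ne0$, let $c$ be a term on the same factors, and let $m\ge2\brk f+1$. Then $g=f\otimes z^{\otimes m}+c\otimes y^{\otimes m}$ has border rank $\brk f+1$.
\end{lemma}
\begin{proof}
Clearly $R:=\brk g\le\brk f+1$. Apply Lemma~\ref{lem:ops} to $g$, choosing $a$ so that $c(a)\ne0$ and $y(a_i)z(a_i)\neq0$ on the new factors. Since $m\ge2R-1$, some set $J$ of $R$ new factors avoids $S$. Take $x$ with $z(x)=0$ and $y(x)=1$. By~\eqref{eq:ops}, $\prod_{i\in J}\Theta_i(x)\,g\ne0$. A product of $R$ commuting nilpotent operators in dimension $R$ is zero, so some $\Theta_i(x)$ with $i\in J$ has an eigenvalue $\mu\ne0$.

Along a subsequence, $\mu_\nu=c^\nu_{il}(x)/c^\nu_{il}(a_i)$ therefore tends to $\mu$ for some $l$. Substituting $a_i-x/\mu_\nu$ in factor $i$ kills the $l$th term. In the limit, substituting $a_i-x/\mu$ in $g$ leaves border rank at most $R-1$. In the other new factors substitute a vector with $y=0$ and $z=1$. What remains is $z(a_i)f$, so $\brk f\le R-1$.
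\end{proof}

\subsection{Absorbing a term}

With only $t$ new factors, the added term may cost nothing. Savings from the spare room in an approximate decomposition were discovered by Sch\"onhage~\cite{Sch81}; see~\cite{CGMZ21} for tensors with more factors. We need such a saving in an \emph{optimal} decomposition, which we cannot write down. We obtain it by a dimension count for the algebras that Iarrobino~\cite{Iar72} used to show that Hilbert schemes of points are reducible.

\begin{lemma}\label{lem:free}
Let $t\ge1$ and $d=t+1$. There are a tensor $f$ with $1\le\brk f\le(5d^4)^d$ and a term $c$ such that $\brk(f\otimes z^{\otimes t}+c\otimes y^{\otimes t})\le\brk f$.
\end{lemma}
\begin{proof}
\emph{The tensor.} Let $q=4d^4$. Let $\calP_e$ be the space of polynomials of degree at most $e$ in $q$ variables, and let $N_e=\binom{q+e}{e}$ be its dimension. The space $H$ of homogeneous polynomials of degree $d$ has dimension $\Delta=(q/d)N_{d-1}$. Also $N_{d-2}\le(d/q)N_{d-1}$.

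A linear map $\Lambda:H\to\C^{dq}$, evaluated on products of $d$ linear forms, is a tensor in $\C^{dq}\otimes(\C^q)^{\otimes d}$. These tensors form a space of dimension $dq\Delta$, while those of border rank at most $\rho$ form a variety of dimension at most $2dq\rho$. Fix a generic $\Lambda$. It is onto, and $\brk\Lambda\ge\Delta/2$.

For a polynomial $p$, let $p_{<d}$ and $p_d$ be its parts of degree less than $d$ and exactly $d$. Set
\[ \psi(p)=(p_{<d},\Lambda p_d)\in\calA:=\calP_{d-1}\oplus\C^{dq}. \]
The kernel of $\psi$ is an ideal, so $\calA$ is an algebra. Polynomials with nonzero constant term are units in it. With $n=N_d+d$, define
\[ f(w,x_1,\dots,x_n)=\langle w,\psi(x_1\cdots x_n)\rangle,\qquad w\in\calA^*,\quad x_i\in\calP_1 . \]
Let $R=\brk f$. Fix $N_d$ interpolation nodes for $\calP_d$ and scale them toward the origin. The interpolant of $p$ tends to $p_{<d}+p_d$, so $R\le N_d\le(5d^4)^d$.

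\emph{Bootstrapping one factor.} Apply Lemma~\ref{lem:ops} to $f$, with the factor $w$ added to $S$ and with all the $a_i$ units. At least $d+1$ of the factors $x_i$ lie outside $S$. Choose a set $J$ of $d$ of them and one more, $i_0$. For $\gamma\in\calA$, let $\theta(\gamma)$ be the element of $L$ whose restriction is
\[ \Bigl\langle w,\ \gamma\prod_{i\in [n]\cap S}x_i\prod_{i\in[n]\setminus S}a_i\Bigr\rangle . \]
It is unique by injectivity. It exists because the elements $\gamma=\prod_{i\in J}(x_i/a_i)$ span $\calA$, and for these $\theta(\gamma)=\prod_{i\in J}\Theta_i(x_i)f$. Checking~\eqref{eq:ops} on the same elements gives
\[ \Theta_{i_0}(x)\,\theta(\gamma)=\theta(\gamma x/a_{i_0}). \]
This identity can be iterated. Starting from $\theta(1)=f$, it yields
\[ \Theta_{i_0}(x'_1)\cdots\Theta_{i_0}(x'_n)f=\theta\bigl(x'_1\cdots x'_n/a_{i_0}^n\bigr). \]
Restrict both sides, set $x_i=1$ for $i\in [n]\cap S$, and absorb the remaining unit by a change of the variable $w$. The right side becomes $f(w,x'_1,\dots,x'_n)$. The left side is a limit of sums of $R$ terms, each of which applies a single linear form to all of $x'_1,\dots,x'_n$. After a small perturbation, each of these forms is nonzero on $1$, and hence is a multiple of evaluation at a point. Thus on $\calP_n$ the map $\psi$ is a limit of maps
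\[ \Phi(p)=\sum_{l=1}^Rp(\alpha_l)\,(u_l,v_l),\qquad \alpha_l\in\C^q,\quad u_l\in\calP_{d-1},\quad v_l\in\C^{dq}. \]

\emph{Choosing the new row.} On $\calP_{d-1}$, the two components $\Phi_1,\Phi_2$ of $\Phi$ tend to the identity and to zero. Replace $v_l$ by $v_l-\Phi_2\Phi_1^{-1}u_l$. Now $\sum_lp(\alpha_l)v_l=0$ exactly for $p\in\calP_{d-1}$, and on $H$ the map $\tilde\Lambda p=\sum_lp(\alpha_l)v_l$ still tends to $\Lambda$.

Fix an approximation close enough that $\Phi_1$ is invertible and $\rk\tilde\Lambda\ge\Delta/2$. Since $\Phi_1$ is invertible, some set $Q$ of $N_{d-1}$ indices gives interpolation nodes $\alpha_l$ for $\calP_{d-1}$. Let $\lambda_l$, $l\in Q$, be their Lagrange polynomials, and put $\lambda_l=0$ for $l\notin Q$. The number of $l\notin Q$ with $v_l\ne0$ is at least
\[ \Delta/2-N_{d-1}=(2d^3-1)N_{d-1}\ge2t\,d^2N_{d-1}\ge 2t\cdot dqN_{d-2}. \]
Apply Lemma~\ref{lem:powers} to the maps $p\mapsto p(\alpha_l)v_l$ on $\calP_{d-2}$, for these $l$. It gives $m\in\C^R$, vanishing on $Q$, with
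\begin{equation}\label{eq:vanish}
\sum_lm_l^j\,p(\alpha_l)v_l=0\quad(1\le j<t,\ p\in\calP_{d-2}),\qquad b:=\sum_lm_l^tv_l\ne0 .
\end{equation}
Scale $m$ so that $b$ is a unit vector.

\emph{Rescaling.} For $\delta>0$ consider the tensor of rank at most $R$
\[ \sum_{l=1}^R\bigl\langle w,\bigl(\lambda_l(\delta^{-t}\,\cdot\,),\ \delta^{-td}v_l\bigr)\bigr\rangle\ \prod_{i=1}^nx_i(\delta^t\alpha_l)\ \otimes\ (z+\delta^dm_ly)^{\otimes t}. \]
It depends linearly on $p=x_1\cdots x_n$. To find its limit as $\delta\to0$, take $p$ homogeneous of degree $e$, and examine the coefficient of a product of $j$ factors $y$ and $t-j$ factors $z$.

The component in $\calP_{d-1}$ is zero for $j\ge1$, since $m$ vanishes on $Q$. For $j=0$ it equals $p$ if $e<d$, and tends to zero otherwise. The component in $\C^{dq}$ is
\[ \delta^{\,te+dj-td}\sum_lm_l^j\,p(\alpha_l)v_l . \]
For $j=0$, this is zero if $e<d$, equals $\tilde\Lambda p$ if $e=d$, and tends to zero if $e>d$. For $1\le j<t$, it is zero by~\eqref{eq:vanish} if $e\le d-2$, and otherwise the exponent is at least $d-t=1$. For $j=t$, the exponent is $te$, so the limit is $p(0)b$.

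The limit is therefore $\tilde f\otimes z^{\otimes t}+c_b\otimes y^{\otimes t}$, where $\tilde f$ is defined as $f$ with $\tilde\Lambda$ in place of $\Lambda$, and $c_b=\langle w,(0,b)\rangle\prod_ix_i(0)$. This tensor has border rank at most $R$. Finally let $\tilde\Lambda\to\Lambda$ along a subsequence on which the unit vectors $b$ converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ranks}($ii$)]
Take the largest $d=t+1$ with $(5d^4)^d\le r/\ln r$, so that $t=(\frac14-o(1))\ln r/\ln\ln r$. Let $f,c$ be as in Lemma~\ref{lem:free}, and put $R=\brk f$ and $s=r-R$. Add $s$ groups of $2r$ new factors. Let $Y_g$ have $y$ on group $g$ and $z$ on the other new factors, and set
\[ F=f\otimes z^{\otimes2rs}+\sum_{g=1}^sc\otimes Y_g . \]
Applying Lemma~\ref{lem:add} once for each group gives $\brk F=R+s=r$.

A contraction to fewer than $s(t+1)$ factors retains at most $t$ factors of some group $g$. Contract $2r-t$ of the other factors of that group first. Then $f\otimes z^{\otimes2rs}+c\otimes Y_g$ becomes $\beta f\otimes z^{\otimes t}+\beta'c\otimes y^{\otimes t}$, for some scalars $\beta,\beta'$, tensored with copies of $z$. The scalars can be produced by a linear map on one factor, so this has border rank at most $R$. Only $s-1$ other terms remain. Hence the contraction has border rank at most $r-1$.
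\end{proof}

\section{The core growth bound}\label{sec:core}

It remains to prove~\eqref{eq:core}. The argument follows the subspace growth of~\cite[Section~5]{GMRS21}, with the minimality of the relation taking the place of the separation assumed there. We write $\odot$ for the coordinatewise product.

\begin{theorem}\label{thm:core}
Let $Z$ be a minimal relation over an infinite field $\mathbb F$, and let $B$ be a nonempty proper subfamily. Then $|\NAE(Z)\setminus\NAE(B)|\le|Z|-|B|-\rk\Sigma B$.
\end{theorem}
\begin{proof}
Number the factors so that $\NAE(Z)\setminus\NAE(B)=\{1,\dots,J\}$. Write the terms of $Z$ as $v_{1l}\otimes\dots\otimes v_{Jl}\otimes u_l$, where $u_l$ is a term on the remaining factors (a scalar if there are none). For $i\le J$ choose a linear form $a_i$ that vanishes on no $v_{il}$, and rescale so that $a_i(v_{il})=1$. Proportional vectors $v_{il}$ are now equal. So the terms of $B$ merge into one summand $v_{10}\otimes\dots\otimes v_{J0}\otimes u_0$, with $\rk u_0=\rk\Sigma B$. Index the summands by $K=\{0\}\cup(Z\setminus B)$. They sum to zero, and no nonempty proper subfamily of them does.

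Define subspaces of $\mathbb F^K$, with $\phi$ ranging over linear forms, by
\[ U_0=\{(\phi(u_l))_{l\in K}\},\qquad W_i=\{(\phi(v_{il}))_{l\in K}\},\qquad U_i=\Span(U_{i-1}\odot W_i). \]
Each $W_i$ contains the all-ones vector, so $U_0\subseteq U_1\subseteq\dots\subseteq U_J$. Each $W_i$ also contains a nonconstant vector.

Applying $a_1,\dots,a_J$ to the relation gives $u_0=-\sum_{l\ne0}u_l$. Expanding $u_0$ in a basis chosen among the terms $u_l$, $l\neq 0$, shows that $\dim U_0\ge\rk\Sigma B$. At the other end, the relation says that the coordinates of every vector in $U_J$ sum to zero. Hence $\dim U_J\le|K|-1=|Z|-|B|$. It now suffices to show that every inclusion in the chain is strict.

Suppose $U_i=U_{i-1}$, and take a nonconstant $m\in W_i$. Then $U_{i-1}$ is invariant under multiplication by $m$. So is $U_J=\Span(U_{i-1}\odot W_{i+1}\odot\dots\odot W_J)$. Repeating the multiplication, $U_J$ is invariant under every polynomial in $m$. By Lagrange interpolation, one such polynomial is the indicator of a nonempty level set $K'\subsetneq K$ of $m$. The coordinates in $K'$ of every vector of $U_J$ therefore sum to zero. This says that the summands indexed by $K'$ sum to zero, contradicting minimality.
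\end{proof}

\appendix
\section{Miscellaneous Proofs}

\begin{lemma}\label{lem:obtuse}
If $t\ge2$ real vectors have pairwise negative inner products, they span a space of dimension at least $t-1$.
\end{lemma}
\begin{proof}
This is classical. Write a dependence among $u_1,\dots,u_{t-1}$ as $\sum_{i\in I}\beta_iu_i=\sum_{i\in I'}\beta_iu_i$, with $I,I'$ disjoint and all $\beta_i>0$. The inner product of the two sides is at most zero, so both sides vanish. Taking inner products with $u_t$ forces $I=I'=\emptyset$.
\end{proof}

The next lemma is a version of~\cite[Lemma~4.4]{DK14} with a linear bound.

\begin{lemma}\label{lem:generic}
Let $L$ be a space of complex multilinear forms of dimension $R\ge1$. There is a set $S$ of at most $R-1$ factors such that $g\mapsto g(x_S,a)$ is injective on $L$ for all $a$ outside a proper subvariety.
\end{lemma}
\begin{proof}
Let $K_S(a)$ be the kernel. Let $\Omega$ be the dense Zariski-open set on which all these kernels have their least dimensions. On $\Omega$ we have $\dim K_\emptyset=R-1$, so it suffices to show that a nonzero $K_S$ shrinks when some factor is added to $S$.

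If not, then $K_S(a)=K_{S\cup\{i\}}(a)$ for all $i$ and all $a\in\Omega$. The right side does not depend on $a_i$, so $K_S(a)$ is unchanged when one coordinate of $a$ changes within $\Omega$. Fix $a\in\Omega$. For a dense set of points $a'$, all the hybrids $(a'_1,\dots,a'_i,a_{i+1},\dots,a_n)$ lie in $\Omega$. Every $g\in K_S(a)$ vanishes at all such $a'$, and hence is zero.
\end{proof}

\begin{lemma}\label{lem:powers}
Let $p_1,\dots,p_N$ be nonzero vectors in $\C^e$, where $e,t\ge1$ and $N\ge2te$. There are $m\in\C^N$ and an index $l_0$ such that $\sum_lm_l^jp_l=0$ for $1\le j<t$ and $\sum_lm_l^tp_l=p_{l_0}$.
\end{lemma}
\begin{proof}
Take a minimal nonempty subfamily whose size is at least $2t$ times the dimension of its span $W$. By minimality its size is exactly $2t\dim W$, and each of its subfamilies $I$ satisfies $|I|\le2t\dim\Span I$. By the Rado--Horn theorem~\cite{Hor55}, the latter condition implies that it can be partitioned into $2t$ linearly independent sets. These must all be bases of $W$.

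Let $m$ range over the vectors supported on $t$ of these bases, and consider the map $m\mapsto(\sum_lm_l^jp_l)_{j=1}^t\in W^t$. At the point where $m_l=i$ on the $i$th basis, its differential is the invertible matrix $(j\,i^{j-1})_{j,i\le t}$ tensored with the identity of $W$. So the image contains a dense Zariski-open subset of $W^t$. The same holds for the other $t$ bases. The sum of two dense Zariski-open sets is all of $W^t$, and in particular contains $(0,\dots,0,p_{l_0})$ for any $l_0$ in the subfamily.
\end{proof}

\end{document}
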